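\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{Continuous Global Stabilization of Polynomial Systems from Noisy Data: Undecidability and Limits of Convex Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sum-of-squares methods give sufficient conditions for the global stabilization of polynomial systems by continuous feedback, from a model or from noisy data. We show that their conservatism cannot be removed. First, for systems with 14 states, a constant input matrix and unrestricted degree, stabilizability is undecidable even with a margin. Given a ball of systems that are at most quadratic in the actuated states, no algorithm can tell whether all of them share a polynomial controller and a polynomial Lyapunov function, or none of them has a continuous stabilizer, static or dynamic. Second, noise alone can cause undecidability. If the true system is a double integrator with eight inputs and the model contains eight superfluous polynomials, it is undecidable from these polynomials whether sufficiently accurate data are informative for stabilization. Third, we consider methods that impose a convex model-based condition on all systems compatible with the data. For any $r$ such methods, there is a planar system of degree $2r+1$ on which all of them fail whenever the noise lies strictly within its bound, although accurate data admit a common quadratic Lyapunov function.
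\end{abstract}

\begin{IEEEkeywords}
Data-driven control, polynomial systems, sum of squares, undecidability.
\end{IEEEkeywords}

\section{Introduction}
For linear systems, stabilization by state feedback has an exact convex solution. This remains true when the model is replaced by noisy data and a common quadratic Lyapunov function is sought \cite{informativity,slemma}. Much work on polynomial systems aims at a counterpart of this theory, namely a computable and preferably convex condition that returns a global stabilizer whenever the available information allows one. This paper asks whether such a condition exists.

In the model-based setting, Prajna, Papachristodoulou and Wu \cite{PPW} search for a controller and a Lyapunov function together, by means of a state-dependent matrix inequality and sum-of-squares (SOS) programming. Their condition is convex, but only sufficient. Density functions also give a convex search, with convergence from almost all initial states \cite{PPR}.

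Data-driven versions of these ideas appear in \cite{GDT,Petersen,density}. Huang, Camlibel, Carloni and van Waarde \cite{source} enlarge the class of Lyapunov functions by exploiting that the input enters only part of the dynamics. Their Example~3 is the starting point of this paper. There, a term that is absent from an equation of the true system, but cannot be excluded by noisy data, defeats every constant Lyapunov matrix. A state-dependent matrix repairs the failure. One may hope that further enlargements will eventually give an exact test for informativity, the problem posed in \cite[Problem~1]{density}.

Existing negative results leave this hope intact. Lyapunov stability of polynomial vector fields \cite{Korda} and global asymptotic stability of homogeneous ones \cite{SLL} were recently proved undecidable. These statements concern exactly known coefficients. A data-driven design needs a robustness margin anyway, and allowing a margin makes many undecidable problems over the reals decidable \cite{GAC}. It is also known that sets of control Lyapunov functions \cite{PP} and of structured stabilizing gains \cite{LMIobs} can be disconnected. This prevents a convex parametrization of all solutions, but a design method only needs to find one.

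We work in the system class of \cite{source}, with a constant input matrix, and obtain the following results.
\begin{enumerate}
\item For $14$ states, global stabilizability by continuous feedback is undecidable even with a margin (Theorem~\ref{thm:model}). Hence informativity is undecidable for the basis of all monomials up to a given degree, even if the noise bound may be misjudged by any fixed factor. The degree of a certificate has no computable bound (Corollary~\ref{cor:data}).
\item Undecidability persists when the true system is a fixed double integrator with eight inputs, and only eight superfluous basis polynomials vary (Theorem~\ref{thm:linear}). Here noise-free data of full rank are always informative, so the difficulty is due entirely to the noise.
\item No finite collection of convex design methods, in the sense of Definition~\ref{def:convex}, is exact for planar systems of all degrees. A single method already fails on a cubic system (Theorem~\ref{thm:convex}). This covers the program of \cite{source} with decision variables of unrestricted degree.
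\end{enumerate}
In the first two results the degree is part of the input. All three concern continuous feedback, and we make no claim about discontinuous or hybrid controllers.

The source of undecidability is Novikov's construction for the recognition of spheres \cite{VKF}. We combine it with the classical contractibility obstruction to stabilization \cite{Wilson}, in the form of Wa\.zewski's retraction argument \cite{Waz}. Nabutovsky \cite{Nab} used Novikov's theorem to obtain noncomputable bounds in geometry, and Franek and Kr\v{c}\'al \cite{FK} used topology to prove that robust solvability of equations is undecidable. Counting the branches of an algorithm by topological means, as in our third result, goes back to Smale \cite{Smale}.

Section~\ref{sec:model} treats the model-based problem and Section~\ref{sec:data} the data-driven one. Section~\ref{sec:ex} works out a planar example, and Section~\ref{sec:concl} concludes.

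\textit{Notation:} The Euclidean and Frobenius norms are written $\|\cdot\|$, and $\jb{x}:=(1+\|x\|^2)^{1/2}$. The closed unit ball of $\R^7$ is $\BB$. Simply connected spaces are understood to be connected. Algorithms receive rational inputs. By the Tarski--Seidenberg theorem \cite{BCR}, first-order statements about semialgebraic sets defined over $\mathbb{Q}$ are decidable. Thus, if a rational number or a polynomial over $\mathbb{Q}$ with a first-order property exists, it can be found by trying all candidates. We then say that it is \emph{found by search}.

\section{Limits of model-based stabilization}\label{sec:model}
We study systems of the form
\begin{equation}\label{sys}
\dot x_1=A_1F(x),\qquad \dot x_2=A_2F(x)+B_2u,
\end{equation}
with state $x=(x_1,x_2)\in\R^{n_1}\times\R^{n_2}$ and input $u\in\R^{n_2}$. Here $F$ is a vector of polynomials with $F(0)=0$. For given $F$, we identify the system with $\theta=(A_1,A_2,B_2)$. The closed Euclidean ball of radius $\delta$ around $\theta$ is denoted by $\mathcal B(\theta,\delta)$.

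\begin{definition}\label{def:cert}
A pair $(K,V)$ is a \emph{certificate} for a set $\Theta$ of systems if $K$ is continuous with $K(0)=0$, the function $V$ is continuously differentiable, positive definite and radially unbounded, and $\dot V(x)<0$ under $u=K(x)$ for all $x\neq0$ and all $\theta\in\Theta$.

A system is \emph{stabilizable} if some feedback $u=K(x,\zeta)$, $\dot\zeta=K'(x,\zeta)$, with $K,K'$ continuous and $\zeta$ of finite (possibly zero) dimension, makes the origin of the closed loop globally asymptotically stable.
\end{definition}

If $\Theta$ has a certificate, then each of its members is stabilizable. Our positive instances will have a certificate, and our negative instances will contain a system that is not stabilizable. The undecidability results therefore apply to every notion between these two.

\subsection{Previous work}\label{sec:prev}
The method of \cite{PPW,source} fixes a polynomial factorization $F=HZ$, where $Z$ vanishes only at the origin. It looks for polynomial matrices $P(x_1)$ and $L(x)$ such that
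\begin{equation}\label{lmi}
P(x_1)>0\ \text{ for all }x_1,\qquad M_\theta(x;P,L)>0\ \text{ for all }x\ne0.
\end{equation}
The matrix $M_\theta$, given in \cite[Eq.~(6)]{source}, is linear in $(P,L)$. For $K=LP^{-1}Z$ and $V=Z^\top P^{-1}Z$, it satisfies $\dot V=-Z^\top P^{-1}M_\theta P^{-1}Z$. Hence \eqref{lmi} is convex, and it makes the origin asymptotically stable and the only equilibrium.

In \cite[Lem.~1 and Def.~1]{source}, radial unboundedness of $V$ is replaced by the requirement that $\dot V$ be bounded away from zero outside a ball. We retain radial unboundedness, because that requirement does not exclude finite escape time.

\begin{example}\label{ex:escape}
Let
\[
\dot x_1=(1+x_1^2)^2(x_1^2x_2-x_1),\qquad \dot x_2=-x_2-x_1^3 .
\]
The function $V=x_1^2/(1+x_1^2)+x_2^2$ satisfies $\dot V=-2\|x\|^2$. On the set $\{x_1\ge1,\ x_2-1/x_1\ge1\}$ we have $\dot x_1\ge x_1^6$. On the curved part of its boundary, the derivative of $x_2-1/x_1$ is $x_1^4-x_1^3+2x_1^2-1/x_1>0$. The set is thus forward invariant, and solutions in it escape in finite time.
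\end{example}

The lemma in \cite{source} is valid if closed-loop solutions are assumed to exist for all positive times. The certificates constructed below have $\dot V$ bounded away from zero outside a ball. Our results therefore also hold for \cite[Def.~1]{source} with this assumption added.

\subsection{A sufficient condition and an obstruction}
All our certificates come from the following version of robust backstepping \cite{FKbook}.

\begin{lemma}\label{lem:back}
Let $\Theta$ be a bounded set of systems with $\|B_2-I\|\le\frac12$. Let $\kappa=p/b$, where $p(x_1)$ is a polynomial vector with $p(0)=0$ and $b(x_1)\ge1$ is a polynomial. Let $U(x_1)$ be smooth, positive definite and radially unbounded, with $\|\nabla U\|/\|x_1\|$ bounded by a polynomial. Suppose that, for some $c>0$,
\begin{equation}\label{virtual}
\nabla U(x_1)^\top A_1F(x_1,\kappa(x_1))\le-c\|x_1\|^2\jb{x_1}^{-2}
\end{equation}
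for all $x_1$ and all $\theta\in\Theta$. Then $\Theta$ has a certificate with $K$ polynomial and $V=U+\frac12\|bx_2-p\|^2$.
\end{lemma}
\begin{proof}
Put $e=bx_2-p$, so that $\|x_2-\kappa\|\le\|e\|$. The function $V$ is positive definite and radially unbounded. Up to factors that are bounded by a polynomial in $x$, uniformly on $\Theta$, the norm of $F(x)-F(x_1,\kappa)$ is at most $\|e\|$, and the norms of $F(x)$ and $\dot e-bB_2u$ are at most $\|x_1\|+\|e\|$. Hence there are positive integers $C,N$ with
\[
\dot V\le-c\|x_1\|^2\jb{x_1}^{-2}+C\jb{x}^{N}\|e\|(\|x_1\|+\|e\|)+b\,e^\top B_2u .
\]
Take $K=-\lambda\jb{x}^{2N+2}e$. The last term is then at most $-\frac\lambda2\jb{x}^{2N+2}\|e\|^2$. For large $\lambda$, Young's inequality gives $\dot V\le-\frac c2\|x_1\|^2\jb{x_1}^{-2}-\|e\|^2$.
\end{proof}

For the obstruction, let $D\subset\R^7$ be a compact domain with smooth boundary that contains $\BB$ in its interior. Put $S:=D\setminus\operatorname{int}\BB$. On $\partial D$ and $\partial\BB$, let $\nu$ be the outward unit normal of $D$ and $\BB$, respectively.

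\begin{lemma}\label{lem:trap}
Suppose that $D$ is not contractible and that one of the following holds, for all values of $x_2$:
\begin{enumerate}
\item[(a)] $x_1=y\in\R^7$, and $\nu^\top\dot y<0$ for $y\in\partial S$;
\item[(b)] $x_1=(y,z)\in\R^7\times\R$, and there is a $z_0$ such that, whenever $z\ge z_0$, we have $\nu^\top\dot y<0$ for $y\in\partial S$ and $\dot z>0$ for $y\in S$.
\end{enumerate}
Then the system \eqref{sys} is not stabilizable.
\end{lemma}
\begin{proof}
Suppose that it is. By Kurzweil's converse theorem \cite{Kurzweil}, a continuous globally asymptotically stable vector field has a smooth, radially unbounded, strict Lyapunov function. Let $W$ be such a function for the closed loop. The inequality $\dot W<0$ is open and convex in the vector field. By a partition of unity, we may therefore replace the right-hand sides for $x_2$ and $\zeta$ by functions that are smooth away from the origin, while keeping $\dot W<0$ there. The equation for $x_1$ is unchanged. Away from the origin, solutions are now unique and depend continuously on the initial state.

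Let $\mathcal S$ be the set of closed-loop states with $y\in S$, and with $z\ge z_0$ in case (b). For $a\in S$, let $y(t;a)$ be the $y$-component of the solution that starts from $y=a$, with $z=z_0$ in case (b), and with all other coordinates zero. The intersection of $\mathcal S$ with a sublevel set of $W$ is compact and misses the origin, so $\dot W$ is bounded away from zero on it. The solution must therefore leave $\mathcal S$.

The vector field points strictly into $\mathcal S$ across the faces $y\in\partial D$ and $z=z_0$. Thus the solution stays in $\mathcal S$ up to the first time $t_a$ at which $y\in\partial\BB$. It crosses this face transversally, so $t_a$ is continuous in $a$. Moreover, $t_a=0$ for $a\in\partial\BB$. The map $(a,t)\mapsto y(t\,t_a;a)$, $t\in[0,1]$, extended by the identity on $\BB$, is a deformation retraction of $D$ onto $\BB$. This contradicts the hypothesis on $D$.
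\end{proof}

\subsection{Undecidability with a margin}
We use two published theorems.
\begin{itemize}
\item \emph{Novikov's groups} \cite[Sec.~10]{VKF}. There is a computable sequence of finite presentations of groups $\Gamma_j$, with $H_1(\Gamma_j;\mathbb Z)=H_2(\Gamma_j;\mathbb Z)=0$, such that membership in $J:=\{j\mid\Gamma_j\text{ is trivial}\}$ is undecidable.
\item \emph{The h-cobordism theorem} \cite[Thm.~9.1]{Milnor}. Let $W$ be a compact smooth manifold of dimension at least six with boundary components $Y$ and $Y'$. If $W,Y,Y'$ are simply connected and $H_*(W,Y)=0$, then $W$ is diffeomorphic to $Y\times[0,1]$.
\end{itemize}
We also need to control polynomial approximations outside a ball. Let $0<R_1<R_2<R_3$. As $N\to\infty$, the function $(\|y\|/R_2)^{2N}$ and its derivatives tend to zero uniformly on $\|y\|\le R_1$. On $\|y\|\ge R_3$, any fixed polynomial becomes uniformly negligible relative to this function and to the norm of its gradient.

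\begin{lemma}\label{lem:domain}
From $j$ one can compute a radially unbounded $h\in\mathbb Q[y]$, $y\in\R^7$, such that $h<-1$ for $\|y\|\le3$ and $\nabla h\ne0$ where $|h|\le1$, and such that $D:=\{h\le0\}$ has the following property. If $j\notin J$, then $D$ is not contractible. If $j\in J$, then $D$ is contractible and $\partial D$ is simply connected.
\end{lemma}
\begin{proof}
Triangulate the presentation complex of $\Gamma_j$. It is two-dimensional, its first homology vanishes, and its second homology is free. Since $H_2(\Gamma_j)=0$, Hopf's theorem shows that every second homology class is represented by a map from a sphere. By enumeration, find simplicial maps from triangulated spheres that represent a basis, and attach their simplicial mapping cones. The resulting complex $\mathcal T$ is acyclic, has dimension at most three, and has fundamental group $\Gamma_j$. By the Hurewicz and Whitehead theorems, it is contractible exactly when $j\in J$. Embed it linearly in $\R^7$ by placing its vertices at rational points of the moment curve.

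Let $\rho(y)$ be the product of the squared distances from $y$ to the simplices of $\mathcal T$. This function is semialgebraic and radially unbounded, has a locally Lipschitz gradient, and vanishes exactly on $\mathcal T$. It has finitely many critical values, and its sufficiently small sublevel sets deformation retract onto $\mathcal T$ \cite[Ch.~9]{BCR}. Find by search an $\epsilon>0$ such that $(0,2\epsilon]$ contains no critical value. Next, find by search a radially unbounded polynomial $h$ with
\[
h<0\ \text{ if }\rho\le\epsilon,\qquad h>0\ \text{ if }\rho\ge2\epsilon,\qquad \nabla h^\top\nabla\rho>0\ \text{ if }\epsilon\le\rho\le2\epsilon .
\]
To see that one exists, let $\{\rho\le2\epsilon\}$ lie in the ball of radius $R_1$, approximate $\rho-\frac32\epsilon$ in $C^1$ on the ball of radius $3R_1$, and add $(\|y\|/2R_1)^{2N}$ with $N$ large.

Every gradient line of $\rho$ in $\{0<\rho\le2\epsilon\}$ crosses $\{h=0\}$ exactly once, and does so transversally. Hence $D$ is homotopy equivalent to $\mathcal T$, and $D\setminus\mathcal T$ is homotopy equivalent to $\partial D$. The polyhedron $\mathcal T$ has codimension at least four in the interior of $D$. By general position, $D\setminus\mathcal T$ is connected and has the same fundamental group as $D$. This proves the topological claims. The two normalizations of $h$ are obtained by a rational translation and dilation of $y$, followed by multiplication of $h$ by a large integer.
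\end{proof}

Find by search an integer $R\ge4$ such that $\{h\le1\}\subset\{\|y\|<R\}$, and put
\[
O:=\{\|y\|\le2\}\cup\{\|y\|\ge2R\}.
\]
For a polynomial vector field $g$ on $\R^7$, define
\begin{equation}\label{fmu}
f(y,w):=w-\bigl(\jb{y}^2+\|w\|^2\bigr)g(y),\qquad
\mu(y):=\begin{cases}\frac18\jb{y}^2\|g(y)\|,&y\in O,\\[2pt] \frac12,&y\notin O.\end{cases}
\end{equation}
Where $g$ is small, $w$ can steer $\dot y=f(y,w)$ in any direction. Where $g$ is large, no $w$ can move against $-g$. The next lemma uses this to make $\partial D$ and $\partial\BB$ passable in one direction only. Its essential feature is that the margin $\mu$ is computed without knowing whether $j\in J$.

\begin{lemma}\label{lem:field}
From $j$ one can compute a polynomial vector field $g$ over $\mathbb Q$ with the following properties.
\begin{enumerate}
\item[(a)] We have $g(0)=0$, $\|g\|\ge\|y\|$ on $O$, and $\nu^\top g\ge1$ on $\partial S$. The leading form of $g$ is a positive multiple of $\|y\|^{2N}y$ for some $N\ge1$.
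\item[(b)] If $j\in J$, there are a positive definite, radially unbounded polynomial $\varphi$ and a rational map $k$, whose denominator is a power of $\jb{y}^2$, such that
\begin{gather}
\|\nabla\varphi\|\ge\|y\|\ \text{ on }\R^7,\qquad \|\nabla\varphi\|\le3\|y\|\ \text{ on }\BB,\label{grad}\\
\|k\|\le2\min\{\|y\|,1\},\qquad \nabla\varphi^\top f(y,k(y))\le-\mu(y)\|\nabla\varphi\|\ \text{ on }\R^7.\label{margin}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be the union of the disjoint sets $E_1=\{\|y\|\le3\}$, $E_2=\{|h|\le1\}$ and $E_3=\{\|y\|\ge R\}$. Extend $\nu$ to $E\setminus\{0\}$ by $\nu=y/\|y\|$ on $E_1\cup E_3$ and $\nu=\nabla h/\|\nabla h\|$ on $E_2$. Put $\eta=1/(20R^2)$.

\emph{Construction of $g$.} Find by search a $g$ that satisfies (a) and
\begin{equation}\label{gcond}
\|g\|\le\eta\ \text{ off }E,\qquad \|g\|\le2\nu^\top g+\eta\ \text{ on }E\setminus\{0\},\qquad \|g\|\le2\nu^\top g\ \text{ on }O\setminus\{0\}.
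\end{equation}
To see that one exists, take a smooth field that is supported in the interior of $E$, is a nonnegative multiple of $\nu$, and equals $2y$ on $O$ and $2\nu$ on $\partial D$. Approximate it in $C^1$ on $\|y\|\le4R$ by a polynomial field that vanishes at the origin. The error there is at most $\epsilon\min\{\|y\|,1\}$, with $\epsilon$ as small as we wish. Then add $(\|y\|/3R)^{2N}y$. For large $N$, this term is negligible on $\|y\|\le2R$, is a positive multiple of $\nu$ on $\|y\|\ge2R$, and dominates on $\|y\|\ge4R$. All conditions follow.

\emph{Construction of $\varphi$.} Let $j\in J$. The gradient flow of $h$ shows that $D_\pm=\{h\le\pm1\}$ are diffeomorphic to $D$. Consider
\[
W_1=D_-\setminus\operatorname{int}E_1,\qquad W_2=\{\|y\|\le R\}\setminus\operatorname{int}D_+ .
\]
Their boundary components are simply connected by Lemma~\ref{lem:domain}. By van Kampen's theorem, applied to $D_-=E_1\cup W_1$ and $\{\|y\|\le R\}=D_+\cup W_2$, so are $W_1$ and $W_2$. Excision gives $H_*(W_1,\partial E_1)=0$ and $H_*(W_2,\partial D_+)=0$. By the h-cobordism theorem, each $W_i$ carries a smooth function without critical points that is constant on each boundary component and increases from the inner one to the outer one.

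Use these functions on $W_1$ and $W_2$, use $h$ on $E_2$, and use $\|y\|^2$ on $E_1$ and $E_3$. Multiply the functions on $W_1,E_2,W_2$ by large positive constants. Then add constants so that the five pieces form a continuous function $\varphi_0$. Each interface is a regular level set from both sides. Therefore the unit gradients of the pieces form a continuous field $\nu_0$ on $\R^7\setminus\{0\}$ that extends $\nu$. Off the interfaces, $\nabla\varphi_0$ is a positive multiple of $\nu_0$ of norm at least $2\|y\|$.

Convolve $\varphi_0$ with a radial mollifier of small support. The new gradient is $2y$ on $O$. On the bounded complement of $O$, it is an average of nearby gradients of $\varphi_0$. Its norm is thus at least $\frac32\|y\|$, and its direction is within $\frac18$ of $\nu_0$. Subtract the value at the origin, and approximate the result in $C^2$ on $\|y\|\le4R$ by a polynomial that vanishes at the origin together with its gradient. Finally, add $(\|y\|/3R)^{2N'}$ with $N'$ large. Considering the same three regions as for $g$, we obtain a radially unbounded polynomial $\varphi$ that satisfies \eqref{grad}, and whose unit gradient $\hat\nu$ satisfies $\|\hat\nu-\nu_0\|\le\frac14$. Its only critical point is the origin, so it is positive definite. By \eqref{gcond},
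\begin{equation}\label{angle}
\hat\nu^\top g\ge\tfrac14\|g\|\ \text{ on }O\setminus\{0\},\qquad \hat\nu^\top g\ge-\eta\ \text{ on }\R^7\setminus\{0\}.
\end{equation}

\emph{Construction of $k$.} Let $\chi:\R^7\to[0,1]$ be continuous and compactly supported, with $\chi=0$ on $\BB$ and $\chi=1$ off $O$. By the Stone--Weierstrass theorem, the algebra generated by $\jb{y}^{-2}$ and the functions $y_i\jb{y}^{-2}$ is uniformly dense in the continuous functions that vanish at infinity. Approximate $-\chi\hat\nu\jb{y}^2/\|y\|^2$ within $\frac18$ by a map with entries in this algebra, and multiply by $\|y\|^2\jb{y}^{-2}$. The result $k$ satisfies
\[
\|k+\chi\hat\nu\|\le\tfrac18\min\{\|y\|,1\},
\]
which gives the first part of \eqref{margin}. On $O\setminus\{0\}$ we have $\hat\nu^\top k\le\frac18\|y\|\le\frac18\|g\|$, so \eqref{angle} yields $\hat\nu^\top f\le-\frac18\jb{y}^2\|g\|$. Off $O$ we have $\jb{y}^2+\|k\|^2\le5R^2$, so $\hat\nu^\top f\le-\frac78+5R^2\eta\le-\frac12$. This proves \eqref{margin}.
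\end{proof}

Part (a) implies, for every $j$, that
\begin{equation}\label{mulow}
\mu(y)\ge\tfrac18\min\{\|y\|,1\},\qquad \mu(y)\ge c\bigl(\|y\|+\|y\|^{\deg g+2}\bigr)
\end{equation}
for all $y$ and some $c>0$. We can now prove the main result of this section.

\begin{theorem}\label{thm:model}
Let $n_1=n_2=7$. From $j$ one can compute an integer $d$, a rational system $\theta_s$ for the vector $F$ of all monomials of degrees $1,\dots,d$, and a rational $\delta>0$, such that $A_{s1}F$ is at most quadratic in $x_2$, $A_{s2}=0$, $B_{s2}=I$, and the following hold.
\begin{enumerate}
\item[(a)] If $j\in J$, then $\mathcal B(\theta_s,\delta)$ has a certificate with $K$ and $V$ polynomial.
\item[(b)] If $j\notin J$, then no system in $\mathcal B(\theta_s,\delta)$ for which $A_1F$ is at most quadratic in $x_2$ is stabilizable.
\end{enumerate}
In particular, no algorithm distinguishes these two situations.
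\end{theorem}
\begin{proof}
Write $x=(y,w)$, let $d=\deg g+2$, and let $\theta_s$ be the system
\begin{equation}\label{hard}
\dot y=f(y,w)=w-(1+\|x\|^2)g(y),\qquad \dot w=u .
\end{equation}
Let $F'$ consist of the entries of $F$ that are at most quadratic in $w$. Find by search an integer $C\ge1$ such that
\[
\|F(y,w)\|\le C\mu(y)\ \text{ if }\|w\|\le2\|y\|,\qquad \|F'(y,w)\|\le C\jb{w}^2\ \text{ if }y\in D .
\]
It exists by \eqref{mulow} and the compactness of $D$. Put $\delta=1/(4C)$.

Let $j\in J$. By \eqref{margin}, every system in $\mathcal B(\theta_s,\delta)$ satisfies
\[
\nabla\varphi^\top A_1F(y,k(y))\le-(1-\delta C)\mu\|\nabla\varphi\|\le-\tfrac3{32}\|y\|\min\{\|y\|,1\}.
\]
Lemma~\ref{lem:back} with $U=\varphi$ and $\kappa=k$ proves (a).

Let $j\notin J$, and take a system as in (b). Then $A_1-A_{s1}$ acts only on $F'$. For $y\in\partial S$ and all $w$, Lemma~\ref{lem:field}(a) gives
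\[
\nu^\top\dot y\le\|w\|-\jb{w}^2+\delta C\jb{w}^2\le-\tfrac14\jb{w}^2<0 .
\]
Since $D$ is not contractible, Lemma~\ref{lem:trap}(a) proves (b).
\end{proof}

The theorem also excludes algorithms that are allowed to run forever on borderline systems.

\begin{corollary}\label{cor:dense}
Consider the systems \eqref{sys} with $n_1=n_2=7$ that are at most quadratic in $x_2$. No algorithm for stabilizability is correct whenever it halts and halts, for each $d$, on a dense set of such systems of degree at most $d$.
\end{corollary}
\begin{proof}
Run the algorithm in parallel on all rational systems of this class in $\mathcal B(\theta_s,\delta)$. One of the runs halts, and its answer decides whether $j\in J$.
\end{proof}

\section{Limits of data-driven stabilization}\label{sec:data}
We now turn to the case where the coefficients are known only through measurements.

\subsection{Problem formulation}
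We follow \cite{source}. The vector $F$ is given and the true system $\theta_s$ is unknown. Samples of $\dot x$, $F(x)$ and $u$ form the columns of matrices $\dot{\mathcal X}$, $\mathcal F$ and $\mathcal U$. They need not come from a single trajectory. They satisfy
\begin{equation}\label{data}
\dot{\mathcal X}=\begin{bmatrix}A_{s1}&0\\A_{s2}&B_{s2}\end{bmatrix}\begin{bmatrix}\mathcal F\\ \mathcal U\end{bmatrix}+\mathcal W,\qquad\|\mathcal W\|\le\omega,
\end{equation}
where the noise $\mathcal W$ is unknown and the bound $\omega$ is given. Let $\Sigma$ be the set of all systems that satisfy \eqref{data} in place of $\theta_s$, for some noise within the bound.

\begin{definition}
The data are \emph{informative} if $\Sigma$ has a certificate.
\end{definition}

We say that the data have \emph{full rank} if $[\mathcal F^\top\ \mathcal U^\top]$ has full column rank. If $\sigma>0$ is the smallest singular value of this matrix, then
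\begin{equation}\label{radius}
\Sigma\subseteq\mathcal B(\theta_s,2\omega/\sigma).
\end{equation}
We say that the noise bound is \emph{strict} if $\|\mathcal W\|<\omega$. In that case $\Sigma$ contains a neighborhood of $\theta_s$.

\begin{corollary}\label{cor:data}
Let $n_1=n_2=7$, let $F$ consist of all monomials of degrees $1,\dots,d$, with $d$ part of the input, and consider rational data of full rank with $\omega>0$.
\begin{enumerate}
\item[(a)] Fix an integer $\lambda\ge1$. No algorithm distinguishes data that are informative even with the bound $\lambda\omega$ from data that were generated without noise by a system that is not stabilizable.
\item[(b)] There is no computable function of the data such that, whenever $\Sigma$ has a polynomial certificate, it has one of degree at most this function. The same holds if the latter certificate may consist of rational functions without real poles.
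\end{enumerate}
\end{corollary}
\begin{proof}
Take $\theta_s$ and $\delta$ from Theorem~\ref{thm:model}. The entries of $F(x)$ and $u$ are linearly independent, so rational samples of full rank can be found by search. Use $\mathcal W=0$ and a positive rational $\omega\le\sigma\delta/(2\lambda)$. By \eqref{radius}, the first alternative in (a) holds if $j\in J$. The second holds if $j\notin J$. This proves (a). The existence of a polynomial or rational certificate of a given degree is a first-order statement. A computable degree bound would therefore decide membership in $J$, which proves (b).
\end{proof}

\subsection{Undecidability for a double integrator}
In Corollary~\ref{cor:data}, the true system is itself complicated. We now show that the same difficulty can be hidden in basis functions whose true coefficients are zero. Their uncertainty vanishes on every bounded set as the noise decreases, so the obstruction has to be placed at infinity.

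\begin{theorem}\label{thm:linear}
Let $n_1=n_2=8$, and let the true system $\theta_s$ be
\begin{equation}\label{dint}
\dot x_1=x_2,\qquad\dot x_2=u .
\end{equation}
From $j$ one can compute a rational $\delta>0$ and a vector $\Psi$ of eight polynomials over $\mathbb Q$, such that $F=(x,\Psi(x))$ has linearly independent entries and the following hold.
\begin{enumerate}
\item[(a)] If $j\in J$, then $\mathcal B(\theta_s,\delta)$ has a certificate with $K$ polynomial. Hence all data of full rank with $2\omega\le\sigma\delta$ are informative.
\item[(b)] If $j\notin J$, then the system $\dot x_1=x_2+\epsilon\Psi(x)$, $\dot x_2=u$ is not stabilizable for any $\epsilon>0$. Hence no data with a strict noise bound are informative.
\end{enumerate}
In particular, it is undecidable, given $\Psi$, whether sufficiently accurate noisy data from \eqref{dint} are informative.
\end{theorem}
\begin{proof}
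Write $x_1=(y,z)$ and $x_2=(v,s)$, with $y,v\in\R^7$ and $z,s\in\R$. With $g$ from Lemma~\ref{lem:field}, define
\begin{gather*}
\tau=1+z^2,\qquad q=z\,(2\|y\|^2-1),\\
\psi=\tau^2q^2\jb{y}^2+\|qv+\tau s\,g\|^2-\tau^2qs,\qquad
\Psi=\psi^2\begin{bmatrix}-\tau g\\ q\end{bmatrix}.
\end{gather*}
The entries of $\tau g$ are linearly independent, because of the leading form of $g$, and they are even in $z$, whereas $q$ is odd in $z$. Moreover, $\psi$ is a nonzero polynomial with $\psi(0)=0$, so $\Psi$ has no constant or linear terms. Thus the entries of $F$ are linearly independent.

\emph{Proof of (b).} Let $y\in S$ and $z\ge z_0:=\epsilon^{-1/4}$. Then $q\ge z>0$ and $\epsilon(\tau q)^4\ge1$. For arbitrary $(v,s)$, put
\[
w=\frac v\tau+\frac sq\,g,\qquad e=\jb{y}^2+\|w\|^2-\frac sq .
\]
Then $\psi=(\tau q)^2e$, and the perturbed system satisfies
\[
\dot y=\tau(w-\beta g),\qquad\dot z=\beta q,\qquad\text{where }\beta=\frac sq+\epsilon\psi^2 .
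\]
We have
\[
\beta=\jb{y}^2+\|w\|^2-e+\epsilon(\tau q)^4e^2\ge1+\|w\|^2-e+e^2\ge\tfrac34+\|w\|^2>\|w\| .
\]
Therefore $\dot z>0$, and $\nu^\top\dot y\le\tau(\|w\|-\beta)<0$ for $y\in\partial S$. Lemma~\ref{lem:trap}(b) shows that the system is not stabilizable. If the noise bound is strict, this system belongs to $\Sigma$ for small $\epsilon$.

\emph{Choice of $\delta$.} For $w\in\R^7$, let
\[
\bar\kappa(x_1,w)=\bigl(\tau f(y,w),\ (\jb{y}^2+\|w\|^2)\,q\bigr).
\]
If $x_2=\bar\kappa(x_1,w)$, then $qv+\tau sg=\tau qw$, and so $\psi=0$. Find by search an integer $C\ge1$ such that $\mu(y)\le C\|y\|$ on $\BB$ and
\begin{equation}\label{size}
\|(x_1,\bar\kappa(x_1,w))\|\le C(\tau\mu(y)+|z|)\quad\text{if }\|w\|\le2\min\{\|y\|,1\}.
\end{equation}
It exists by \eqref{mulow}. Indeed, $\|y\|$ and $\|f(y,w)\|$ are bounded by multiples of $\mu$, the last entry of $\bar\kappa$ is bounded by a multiple of $|z|\jb{y}^4$, and $\jb{y}^4$ is bounded by a multiple of $1+\mu$. Put
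\[
\gamma=\frac1{36C},\qquad\delta=\frac1{72C^2}.
\]

\emph{Proof of (a).} Let $\kappa(x_1)=\bar\kappa(x_1,k(y))$ and
\[
U=\varphi(y)+\tfrac\gamma2\log(1+z^2).
\]
A logarithmic term of this kind also appears in \cite{AKP}. We verify \eqref{virtual}, and denote its left-hand side by $\dot U$. Put
\[
\ell=\|\nabla\varphi\|,\qquad Q_1=\ell\tau\mu,\qquad Q_2=\gamma z^2/\tau .
\]
On the graph of $\kappa$ we have $\Psi=0$, so $\|F\|=\|x\|$. By \eqref{margin} and \eqref{size}, every system in $\mathcal B(\theta_s,\delta)$ satisfies
\begin{equation}\label{Udot}
\dot U\le-Q_1+\frac{\gamma zs}{\tau}+\delta C\Bigl(\ell+\frac{\gamma|z|}\tau\Bigr)(\tau\mu+|z|),
\end{equation}
where $s=(\jb{y}^2+\|k\|^2)q$.

First, let $\|y\|\ge\frac12$. Then $\ell\ge\frac12$ and $\mu\ge\frac1{16}$, so $|z|\le\tau/2\le8\tau\mu$. By \eqref{size}, $|s|\le9C\tau\mu$. The second term in \eqref{Udot} is thus at most $\tau\mu/8\le Q_1/4$. The third is at most $18\delta CQ_1\le Q_1/4$. Hence $\dot U\le-Q_1/2\le-1/64$.

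Next, let $\|y\|\le\frac12$. Then $2\|y\|^2-1\le-\frac12$, so the second term in \eqref{Udot} is at most $-Q_2/2$. The third term equals
\[
\delta C\bigl(Q_1+Q_2+\ell|z|+\gamma\mu|z|\bigr).
\]
We have $Q_1Q_2=\gamma\ell\mu z^2$. Also, $\ell\le24\mu$ and $\mu\le C\ell$ by \eqref{grad} and \eqref{mulow}. It follows that
\[
\ell|z|+\gamma\mu|z|\le\bigl(\sqrt{24/\gamma}+\sqrt{\gamma C}\bigr)\sqrt{Q_1Q_2}\le16C(Q_1+Q_2).
\]
The third term is therefore at most $17\delta C^2(Q_1+Q_2)\le\frac14(Q_1+Q_2)$. Hence
\[
\dot U\le-\tfrac14(Q_1+Q_2)\le-\tfrac1{32}\|y\|^2-\tfrac\gamma4z^2/\tau .
\]

The two cases give \eqref{virtual}. The map $\kappa$ vanishes at the origin and its denominator is a power of $\jb{y}^2$. Lemma~\ref{lem:back} now provides the certificate, and \eqref{radius} gives the statement about data.
\end{proof}

\begin{remark}
For $\omega=0$, data of full rank identify \eqref{dint} and are informative for every $j$. Thus no algorithm can determine whether this informativity survives a small amount of noise. As in Corollary~\ref{cor:data}, informativity of a given data set from \eqref{dint} is also undecidable.
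\end{remark}

\subsection{Convex design methods}
Undecidability still leaves room for a hierarchy of convex programs that succeeds, at some unpredictable level, on all informative data. We now exclude this for methods that pass from models to data as in \cite{source}.

\begin{definition}\label{def:convex}
Fix $F$. A \emph{convex design method} assigns to each system $\theta$ a convex, possibly empty, subset $\mathcal C(\theta)$ of a fixed real vector space. It also assigns to each $\xi\in\bigcup_\theta\mathcal C(\theta)$ a continuous static feedback $K_\xi$, such that:
\begin{enumerate}
\item[(a)] if $\xi\in\mathcal C(\theta)$, then the origin is asymptotically stable and is the only equilibrium of $\theta$ under $u=K_\xi(x)$;
\item[(b)] for each $x$, the map $\xi\mapsto K_\xi(x)$ is continuous on every line segment in every $\mathcal C(\theta)$.
\end{enumerate}
The method \emph{succeeds} on given data if $\bigcap_{\theta\in\Sigma}\mathcal C(\theta)\neq\emptyset$.
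\end{definition}

The vector space may be infinite-dimensional, and $\mathcal C(\theta)$ need not depend on $\theta$ in a continuous or computable way. For fixed $Z$ and $H$, the solutions $\xi=(P,L)$ of \eqref{lmi}, of all degrees, form one convex design method. The proof of \cite[Thm.~2]{source} shows that any solution of the SOS program there satisfies \eqref{lmi} for all $\theta\in\Sigma$. So that program is feasible only if this method succeeds.

For $r\ge1$ and $\alpha\in[0,\pi]^r$, let $c_i=(\sin\alpha_i,\cos\alpha_i)$, and let $\theta(\alpha)$ be the planar system
\begin{equation}\label{planar}
\dot x_1=-x_1\prod_{i=1}^r\|x-c_i\|^2,\qquad\dot x_2=u .
\end{equation}

\begin{theorem}\label{thm:convex}
Let $n_1=n_2=1$, and let $F$ consist of all monomials of degrees $1,\dots,2r+1$.
\begin{enumerate}
\item[(a)] There are a $\delta>0$ and $r+1$ pairs $(K,V)$, with $K$ polynomial and $V$ quadratic, such that each ball $\mathcal B(\theta(\alpha),\delta)$ has one of these pairs as a certificate.
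\item[(b)] For any $r$ convex design methods, there is an $\alpha$ such that none of them succeeds on any data from $\theta(\alpha)$ with a strict noise bound.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), consider the lines $x_2=\lambda x_1$ with $\lambda=0,\dots,r$. They meet only at the origin. Hence there is an $\epsilon>0$ such that each point of the unit circle is within $\epsilon$ of at most one of them. For each $\alpha$, one of the lines is therefore at distance at least $\epsilon$ from all $c_i$. On that line,
\[
\prod_{i}\|x-c_i\|^2\ge c\jb{x_1}^{2r},\qquad\|F(x)\|\le C|x_1|\jb{x_1}^{2r},
\]
with $c,C>0$ independent of $\alpha$. Put $\delta=\min\{\frac12,\frac c{2C}\}$. For each $\lambda$, apply Lemma~\ref{lem:back} with $U=\frac12x_1^2$ and $\kappa=\lambda x_1$ to the union of the balls assigned to that line.

For (b), let $\mathcal C_1,\dots,\mathcal C_r$ be the methods. Let $\Omega_i$ be the set of $\alpha$ for which some $\xi$ belongs to $\mathcal C_i(\theta)$ for all $\theta$ in a neighborhood of $\theta(\alpha)$. This set is relatively open in $[0,\pi]^r$. It suffices to find an $\alpha$ outside all $\Omega_i$.

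Let $\alpha\in\Omega_i$ and $\xi\in\mathcal C_i(\theta(\alpha))$. We have $\dot x_1=0$ at $c_i$, and $c_i$ is not an equilibrium, so $K_\xi(c_i)\ne0$. By convexity and Definition~\ref{def:convex}(b), the sign $\varsigma_i(\alpha)$ of $K_\xi(c_i)$ does not depend on $\xi$. It is locally constant on $\Omega_i$, since one $\xi$ serves all nearby $\alpha$ and $K_\xi$ is continuous.

The axis $x_1=0$ is invariant for \eqref{planar}, and on it $\dot x_2=K_\xi(0,x_2)$. Definition~\ref{def:convex}(a) forces $x_2K_\xi(0,x_2)<0$ for all $x_2\neq0$. Thus $\varsigma_i(\alpha)=-1$ if $\alpha_i=0$, and $\varsigma_i(\alpha)=1$ if $\alpha_i=\pi$.

Choose a continuous function $\chi_i\ge0$ on $[0,\pi]^r$ that is positive exactly on $\Omega_i$. The function $\varsigma_i\chi_i$, extended by zero outside $\Omega_i$, is continuous. It is nonpositive on the face $\alpha_i=0$ and nonnegative on the face $\alpha_i=\pi$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, $r$ continuous functions on a cube with these sign conditions have a common zero. This zero lies in none of the $\Omega_i$.
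\end{proof}

\begin{remark}
A single fixed pair $(K,V)$ defines a convex design method, with $\mathcal C(\theta)$ a point if the pair is a certificate for $\theta$ and empty otherwise. Hence exactly $r+1$ methods are needed to handle accurate data from all systems \eqref{planar}. The theorem does not cover nonconvex searches, such as a joint search for $H$ and $P$. Nor does it cover density methods, which permit additional equilibria.
\end{remark}

\section{Illustrative example}\label{sec:ex}
The smallest case of Theorem~\ref{thm:convex} can be checked by hand, and its margin is substantial.

\begin{example}
Let $r=1$ and $c=(\sin\alpha,\cos\alpha)$, so that
\[
\dot x_1=-x_1\|x-c\|^2,\qquad\dot x_2=u,
\]
and $F$ consists of the nine monomials of degrees one to three. Choose $\lambda\in\{-1,1\}$ with $\lambda\sin\alpha\cos\alpha\le0$. Then $|\sin\alpha+\lambda\cos\alpha|\le1$. On the line $x_2=\lambda x_1$, we obtain
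\[
\|x-c\|^2\ge2x_1^2-2|x_1|+1\ge\tfrac13\jb{x_1}^2,\qquad\|F(x)\|\le2|x_1|\jb{x_1}^2 .
\]
By Lemma~\ref{lem:back}, all data with $\Sigma\subseteq\mathcal B(\theta(\alpha),0.15)$ are informative, with $V=\frac12x_1^2+\frac12(x_2-\lambda x_1)^2$.

Now fix any $Z$ and $H$. By Theorem~\ref{thm:convex}(b), there is an $\alpha$ for which the program of \cite[Thm.~2]{source} is infeasible for all degrees of $P$ and $L$, and for all data with a strict noise bound. The reason is that a stabilizer must push the state either upward or downward at $c$. It must push downward when $c=(0,1)$ and upward when $c=(0,-1)$. To pass from one case to the other, a method has to accept both choices for some intermediate $c$. Convexity then makes it accept a feedback that has an equilibrium at $c$.
\end{example}

\section{Conclusion}\label{sec:concl}
Global stabilization of polynomial systems by continuous feedback remains undecidable when a robustness margin is allowed. With superfluous basis functions, noise makes informativity undecidable even for a double integrator. Moreover, convex model-based conditions imposed on all compatible systems are conservative already for planar cubic systems. An exact test for informativity must therefore restrict the model class or use a wider class of feedback laws.

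Several questions remain. We have not minimized the dimensions in Theorems~\ref{thm:model} and~\ref{thm:linear}. The superfluous functions in Theorem~\ref{thm:linear} are not monomials, and we do not know whether that theorem holds for monomial bases. It would also be useful to identify physical model classes on which a convex method is exact.

\end{document}
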